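\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A law of the logarithm for spacings]{Regeneration and a Law of the Logarithm for the Non-overlapping Spacings Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known strong approximations of the non-overlapping $k$-spacings process describe its law at each sample size, but not its evolution as observations are added. We study this evolution for uniform samples and $k\ge2$. For fixed $k$, along any sequence of sample sizes whose gaps tend to infinity, the difference between the non-overlapping and the overlapping process is approximated in probability by \emph{independent} copies of one Gaussian process. The approximation is almost sure when the gaps exceed a suitable power of $\log n$. The law of the iterated logarithm fails. For every nondecreasing step $k\ge 2$ such that the number $N$ of spacings satisfies $\log N/\log\log n\to\infty$, the right norming is $(2\log N)^{1/2}$, and the almost sure limit set is an explicit ellipsoid. This gives the exact rate in the Glivenko--Cantelli theorem for these steps. For fixed $k$ and regular bandwidths we also find the almost sure upper limit of the oscillation modulus, which differs from Stute's.
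\end{abstract}

\maketitle

\section{Introduction}

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $0=U_{0,n}\le U_{1,n}\le\dots\le U_{n+1,n}=1$ be the order statistics of the first $n$ of them. For a step $k=k_n$, the non-overlapping $k$-spacings are
\[
D_{i,n}=U_{ik,n}-U_{(i-1)k,n},\qquad 1\le i\le N=N_n=[(n+1)/k].
\]
Let $F_n$ be the empirical distribution function of the $nD_{i,n}$, and let $H_k$ be the gamma distribution function with shape $k$. The reduced spacings process is
\[
\alpha_n(s)=N^{1/2}\{F_n(H_k^{-1}(s))-s\},\qquad 0\le s\le1 .
\]
Its study goes back to \cite{Py}, \cite{Sh} and \cite{dP}. Three groups of strong results are relevant here.

\medskip\noindent
(i) Gaussian approximations are given in \cite{ABH} and refined in \cite{BN}. Lo \cite{Lo1} finds the best rate that the usual method can give, and lets $k$ grow. These results specify the law of each approximating process, but not their joint law.

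\medskip\noindent
(ii) A Glivenko--Cantelli theorem for $k/N\to0$ is in \cite{Lo1}. For simple spacings ($k=1$), results of iterated logarithm type along the actual sequence $U_1,U_2,\dots$ are proved in \cite{De} and \cite{EZ}. We know of no exact almost sure rate for $\alpha_n$ when $k\ge2$.

\medskip\noindent
(iii) Stute's law \cite{St} for the oscillation modulus is carried over to spacings in \cite{Lo1} and \cite{Lo2}. The proofs use a representation by exponential variables which has the right law for each $n$ separately.

\medskip
These results suggest that the sequence $(\alpha_n)$ behaves almost surely like an ordinary empirical process. We show that for $k\ge2$ it does not. A new observation raises by one the rank of every point to its right, and so regroups a positive fraction of all the spacings.

To isolate this effect, put $U_{i+n+1,n}=1+U_{i,n}$ and, for $0\le r<k$,
\[
\xi_{i,n}=H_k\big(n(U_{i+k,n}-U_{i,n})\big),\qquad
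\alpha_{n,r}(s)=N^{-1/2}\sum_{i=0}^{N-1}\big(\one\{\xi_{ik+r,n}\le s\}-s\big).
\]
Then $\alpha_n=\alpha_{n,0}$, while $\bar\alpha_n=k^{-1}\sum_r\alpha_{n,r}$ is the overlapping spacings process, up to end effects. Their difference is
\begin{equation}\label{V}
V_n(s)=\alpha_n(s)-\bar\alpha_n(s)=N^{-1/2}\sum_{i=0}^{Nk-1}w_i\big(\one\{\xi_{i,n}\le s\}-s\big),
\qquad w_i=\one\{k\mid i\}-\frac1k .
\end{equation}

In Section 2 we prove that, for fixed $k$, $V_n$ forgets the whole past sample once a large number of observations is added, however small that number is compared with $n$. Section 3 contains the main result, a functional law of the logarithm which takes the place of Finkelstein's law \cite{Fi}. It covers all nondecreasing steps $k\ge2$ with $\log N/\log\log n\to\infty$. Section 4 treats the oscillation modulus for fixed $k$.

The phenomenon is a form of noise sensitivity \cite{BKS}, and the switch random walk of \cite{PR} has a similar mechanism. Limit sets with norming $(2\log n)^{1/2}$ are classical for independent Gaussian processes \cite{La}.

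We write $\|\cdot\|$ for the supremum norm and $\kappa(d,f)=\sup_{|s-t|\le d}|f(t)-f(s)|$. The positive constants $c,C$ may change from line to line. Many authors scale the spacings by $Nk$ instead of $n$. For fixed $k$ this changes $\alpha_n$ by $O(n^{-1/2}\log n)$ a.s., by \eqref{M} below, and affects none of our almost sure conclusions.

\section{The Gaussian approximation}

The basic result is due to Aly, Beirlant and Horv\'ath \cite{ABH}.

\begin{theoremA}
For fixed $k$ there are identically distributed Gaussian processes $G_n$, on an extension of the probability space, such that $\|\alpha_n-G_n\|=O(n^{-1/4}(\log n)^{3/4})$ a.s.
\end{theoremA}

The dependence on $n$ involves another Gaussian process.

\begin{definition}
Let $2\le k\le\infty$, and let $H_\infty$ be the standard normal distribution function. Let $P_{k,q}$, $q\ge0$, be the orthonormal polynomials of $H_k$ (Laguerre or Hermite). Put
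\[
\ell_{k,q}(s)=\int_0^sP_{k,q}(H_k^{-1}(u))\,du,\qquad
\Delta_k(s,t)=\Big(1-\frac1k\Big)\sum_{q\ge2}\frac{q-1}{q+1}\,\ell_{k,q}(s)\ell_{k,q}(t).
\]
A \emph{$k$-phase process} is a continuous centered Gaussian process $W$ with covariance $\Delta_k$.
\end{definition}

Such a process exists, since Parseval's identity gives $\EE(W(s)-W(t))^2\le|s-t|$. Also $\Delta_k(s,s)>0$ for $0<s<1$, because the indicator of a half-line is not an affine function.

\begin{theorem}\label{t1}
Let $k\ge2$ be fixed. There are $c,C>0$, depending only on $k$, with the following property. Let $0=n_0<n_1<n_2<\cdots$ with $n_1\ge k$, and put $j_l=n_l-n_{l-1}$. On an extension of the probability space there are $k$-phase processes $W_1,W_2,\dots$ such that $W_l$ is independent of $(U_1,\dots,U_{n_{l-1}},W_1,\dots,W_{l-1})$ and
\[
\PP\big(\|\alpha_{n_l}-\bar\alpha_{n_l}-W_l\|>j_l^{-c}\big)\le C\exp(-j_l^{\,c}).
\]
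In particular the error tends to $0$ in probability if $j_l\to\infty$, and almost surely if $j_l\ge(2\log n_l)^{1/c}$ for large $l$.
\end{theorem}

Bounded gaps behave differently.

\begin{theorem}\label{t2}
Fix $k\ge2$, $j\ge1$ and $0<s<1$. Then $\alpha_{n+j}(s)-\alpha_n(s)$ and $V_{n+j}(s)-V_n(s)$ converge in law to the same non-Gaussian limit. Hence the condition $j_l\to\infty$ is necessary for an approximation of $V_{n_l}$ by independent Gaussian processes. Moreover, the $G_n$ of Theorem A can never be chosen jointly Gaussian, even if one asks only that the error tend to $0$ in probability.
\end{theorem}

We first identify the covariance. For a signed measure $\lambda$ with finite support in $(0,1)$ put
\[
\langle\lambda,f\rangle=\int f\,d\lambda,\qquad g_\lambda(u)=\int(\one\{u\le s\}-s)\,\lambda(ds),\qquad
\Delta_k(\lambda)=\iint\Delta_k\,d\lambda\,d\lambda .
\]
Let $\rho_k(\theta)$ be the covariance of $g_\lambda(H_k(Y))$ and $g_\lambda(H_k(Y'))$. Here, for finite $k$, $Y$ and $Y'$ are sums of $k$ standard exponential variables with $\theta k$ terms in common. For $k=\infty$ they are jointly standard normal with correlation $\theta$. Let $\bar\rho_k$ be the mean of $\rho_k(\theta)+\rho_k(1-\theta)$ when $\theta$ is uniform on $\{0,1/k,\dots,1-1/k\}$, or on $[0,1)$ if $k=\infty$.

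\begin{lemma}\label{l1}
We have $\rho_k(1)-\bar\rho_k=\Delta_k(\lambda)$ and $\bar\rho_k\ge0$. Moreover $\Delta_k(\lambda)\to\Delta_\infty(\lambda)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Put $a_q=\langle\lambda,\ell_{k,q}\rangle$ and $(h)_q=h(h+1)\cdots(h+q-1)$. The classical expansions of the bivariate gamma and normal laws (see \cite{Ea}) give
\[
\rho_k(h/k)=\sum_{q\ge1}a_q^2\,\frac{(h)_q}{(k)_q},\qquad \rho_\infty(\theta)=\sum_{q\ge1}a_q^2\,\theta^q .
\]
Since $\sum_{h=1}^k(h)_q=(k)_{q+1}/(q+1)$, the coefficient of $a_q^2$ in $\bar\rho_k$ is $(2+(q-1)/k)/(q+1)$. This proves the first two claims. The last one follows from the bivariate central limit theorem and dominated convergence.
\end{proof}

For $|h|<k$ we have $\sum_{i=0}^{k-1}w_iw_{i+h}=\one\{h=0\}-1/k$. Let $E_1,E_2,\dots$ be independent standard exponential variables and $\xi_i=H_k(E_{i+1}+\dots+E_{i+k})$. Lemma \ref{l1} then gives
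\begin{equation}\label{var}
\Var\sum_{i\in I}w_{i+r}\,g_\lambda(\xi_i)=\frac{|I|}{k}\,\Delta_k(\lambda)+O(\|g_\lambda\|^2),
\end{equation}
uniformly in the integer interval $I$, the shift $r$ and $k$.

We shall also use the oscillation inequality of \cite{MSW}. If $S(s)=\sum_{i\le M}(\one\{U_i\le s\}-s)$, then
\begin{equation}\label{O}
\PP(\kappa(\delta,S)>x)\le C\delta^{-1}\exp\{-cx^2/(M\delta+x)\},\qquad 0<\delta\le1,\ x>0 .
\end{equation}
Finally, put $\chi_\mu(s)=H_k(\mu H_k^{-1}(s))$. Since $xH_k'(x)\le k^{1/2}$,
\begin{equation}\label{chi}
|\chi_\mu(s)-s|\le k^{1/2}|\log\mu| .
\end{equation}

In the rest of this section $k$ is fixed and $m=n-j$, where $0\le j\le n^{1/10}$. Let $\Sigma$ have the gamma law with shape $m+1$, independently of the sample. The variables $E_i=\Sigma(U_{i,m}-U_{i-1,m})$ are independent standard exponentials. Define $\xi_i$ from them as above, and put
\[
g_i(s)=\one\{\xi_i\le s\}-s,\qquad \Lambda(u)=\#\{m<i\le n:U_i\le u\}.
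\]
The function $\Lambda$ is independent of the $E_i$.

\begin{lemma}\label{l2}
Let $\tilde V=N^{-1/2}\sum_{i=0}^{m-k}w_{i+\Lambda(i/m)}\,g_i$. Then $\|V_n-\tilde V\|\le Cn^{-1/10}$ outside an event of probability at most $C\exp(-n^c)$.
\end{lemma}

\begin{proof}
The point $U_{i,m}$ has rank $i+\Lambda(U_{i,m})$ at time $n$. All but $O(j+1)$ of the overlapping $k$-spacings are common to the times $m$ and $n$. Also $\sum_iw_{i+\Lambda(U_{i,m})}=O(j+1)$, so the centering may be changed. With $\mu=\Sigma/n$ we obtain
\[
N^{1/2}V_n(s)=\sum_{i=0}^{m-k}w_{i+\Lambda(U_{i,m})}\,g_i(\chi_\mu(s))+O(j+1).
\]
The sum consists of at most $j+1$ pieces of the form $S_{I,r}=\sum_{i\in I}w_{i+r}g_i$, with $I$ an interval.

Outside an event of probability $C\exp(-n^c)$, both $\sup_s|\chi_\mu(s)-s|$ and $\max_i|U_{i,m}-i/m|$ are at most $n^{-0.45}$. By \eqref{O}, applied to each residue class modulo $k$, we may also assume that $\kappa(n^{-0.45},S_{I,r})\le n^{0.29}$ for all $I,r$, and that $\|S_{I,r}\|\le n^{0.29}$ whenever $|I|\le2n^{0.55}$. Replacing $\chi_\mu(s)$ by $s$ then costs at most $(j+1)n^{0.29}$. Replacing $\Lambda(U_{i,m})$ by $\Lambda(i/m)$ moves each of the $j$ cut points by at most $2n^{0.55}$, and costs at most $2jn^{0.29}$.
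\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Fix $l$, and put $n=n_l$, $t=[j_l^{1/1000}]$, $j=t^{100}$ and $m=n-j$. We may assume that $t$ is large. Call an event negligible if its probability is at most $C\exp(-ct^{1/2})$.

We shall construct, from $U_1,\dots,U_n$ and auxiliary randomness, a $k$-phase process $W$ that is independent of $\mathcal E=\sigma(U_1,\dots,U_m,\Sigma)$ and satisfies $\|\tilde V-W\|\le Ct^{-1/4}$ outside a negligible event. Using fresh auxiliary randomness for each $l$, as in the method of \cite{BP}, the theorem then follows from Lemma \ref{l2}.

\emph{Step 1: reduction to a grid.} Given $\Lambda$, split the indices in $\tilde V$ by their residue modulo $k$ and by the value of their weight. Then \eqref{O} shows that $\kappa(1/t,\tilde V)\le t^{-1/4}$ outside a negligible event. By Gaussian chaining the same holds for any $k$-phase process. It is thus enough to couple the values at $1/t,2/t,\dots,1$. From now on we regard the $g_i$ as vectors in $\mathbb R^t$, and $\Delta_k$ as a $t\times t$ matrix.

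\emph{Step 2: cells.} Cut $[0,1)$ into $M=t^{90}$ equal cells, and let $q_b$ be the number of the points $U_{m+1},\dots,U_n$ in cell $b$. Outside a negligible event, $t^{10}/2\le q_b\le2t^{10}$ for all $b$. We condition on such counts.

Let $I_b$ be the set of $i\le m-k$ for which $i/m$ is in cell $b$, with its last $k$ elements removed, and put
\[
Z_b=N^{-1/2}\sum_{i\in I_b}w_{i+\Lambda(i/m)}\,g_i,\qquad \zeta_b=\EE(Z_b\mid\mathcal E).
\]
Then $\tilde V=\sum_bZ_b+O(Mn^{-1/2})$ on the grid. The vector $Z_b$ depends only on the new points in cell $b$ and on a set of $E_i$'s, and these sets are disjoint. So the $Z_b$ are independent, and they remain so given $\mathcal E$.

We use Hoeffding's inequality on residue classes. For deterministic weights $v_i$, each coordinate of $\sum v_ig_i$, and the maximum of its partial sums, is subgaussian with variance parameter $C\sum v_i^2$.

\emph{Step 3: conditional means.} If $i/m$ has relative position $u$ in cell $b$, then $\Lambda(i/m)$ is a constant plus a binomial $(q_b,u)$ variable. Since $w_i=k^{-1}\sum_{p=1}^{k-1}e^{2\pi\ii pi/k}$, we get
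\[
|\EE w_{i+\Lambda(i/m)}|\le\exp\{-cq_bu(1-u)\}.
\]
The squares of these numbers, summed over $I_b$, are at most $Cn/j$. So the coordinates of $\zeta_b$ and of $\sum_b\zeta_b$ are subgaussian with parameters $Ct^{-100}$ and $Ct^{-10}$. Outside a negligible event,
\begin{equation}\label{means}
\Big\|\sum_b\zeta_b\Big\|\le t^{-4},\qquad \sum_b\|\zeta_b\|^2\le t^{-8}.
\end{equation}

\emph{Step 4: bounds and conditional covariances.} Wherever the new points lie, $N^{1/2}Z_b$ is a sum of at most $q_b+1$ pieces $S_{I,r}$ with $I\subset I_b$. By the maximal inequality, outside a negligible event of $\mathcal E$,
\begin{equation}\label{bound}
\|Z_b\|\le Ct^{10}\cdot tM^{-1/2}=Ct^{-34}\quad\text{for all }b .
\end{equation}

The matrices $\EE(Z_bZ_b^{T}\mid\mathcal E)$ are independent. By Jensen's inequality their entries have subexponential norm at most $C/M$. By Bernstein's inequality their sum is entrywise within $tM^{-1/2}$ of its mean, outside a negligible event. Given $\Lambda$, the indices form at most $j+M$ runs with periodic weights, so \eqref{var} shows that this mean is $\Delta_k+O(j/n)$. Together with \eqref{means}, this shows that $\Gamma=\Cov(\sum_bZ_b\mid\mathcal E)$ is entrywise within $Ct^{-8}$ of $\Delta_k$.

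\emph{Step 5: the coupling.} Zaitsev's theorem \cite{Za} states the following. A sum of independent centered vectors in $\mathbb R^t$, each of Euclidean norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\delta$ with probability at most $Ct^{5/2}\exp(-c\delta t^{-5/2}/B)$.

Apply this to $\sum_b(Z_b-\zeta_b)$, given $\mathcal E$ and the counts, with $\delta=1/t$ and, by \eqref{bound}, $B=Ct^{-33}$. Only finitely many conditional laws occur, so no question of measurability arises. Write the Gaussian vector as $\Gamma^{1/2}\mathcal N$, with $\mathcal N$ conditionally standard normal. On the exceptional events of Steps 2--4, draw $\mathcal N$ independently. Then $\mathcal N$ is independent of $\mathcal E$.

In operator norm, $\Gamma-\Delta_k$ is at most $Ct^{-7}$, so $\Gamma^{1/2}-\Delta_k^{1/2}$ is at most $Ct^{-7/2}$. The Euclidean norm of $\mathcal N$ is at most $t$ outside a negligible event. Hence $\Delta_k^{1/2}\mathcal N$ is within $C/t$ of $\tilde V$ on the grid, outside a negligible event. Extend it to a $k$-phase process $W$ by sampling from the conditional law given the grid values. Step 1 completes the proof.
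\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Lemma \ref{l5}(a) below gives $\bar\alpha_{m+j}(s)-\bar\alpha_m(s)\to0$. Lemma \ref{l2}, used with $j$ and with $0$, gives
\[
V_{m+j}(s)-V_m(s)=N^{-1/2}\sum_i(w_{i+\Lambda(i/m)}-w_i)g_i(s)+o_P(1).
\]
Let $v(r)=\lim N^{-1}\Var\sum_i(w_{i+r}-w_i)g_i(s)$. Apply the central limit theorem for $k$-dependent variables, given $\Lambda$. The limit law is a mixture of centered normal laws with the random variance $\int_0^1v(\Lambda(u))\,du$.

Clearly $v(0)=0$. We have $v(r)\le r^2v(1)$ and $\sum_{r=0}^{k-1}(w_{i+r}-w_i)=-kw_i$, so $v(1)=0$ would force $\Delta_k(s,s)=0$. Thus $v(1)>0$, the random variance is not constant, and the mixture has kurtosis greater than $3$. The remaining claims hold because weak limits of Gaussian laws are Gaussian.
\end{proof}

\section{The law of the logarithm and the Glivenko--Cantelli theorem}

We now let the step grow, and assume that
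\begin{equation}
k_n\ge2\text{ is nondecreasing and }\ \frac{\log N_n}{\log\log n}\to\infty .\tag{K}
\end{equation}
Put $k_\infty=\lim k_n\le\infty$. For $2\le k\le\infty$ let
\[
\mathcal K_k=\Big\{\sum_{q\ge2}a_q\ell_{k,q}\ :\ \sum_{q\ge2}\frac{q+1}{q-1}\,a_q^2\le1-\frac1k\Big\}.
\]
This is a compact convex subset of $C[0,1]$, and $\max_{f\in\mathcal K_k}\langle\lambda,f\rangle=\Delta_k(\lambda)^{1/2}$.

\begin{theorem}\label{t3}
Assume \textup{(K)}. Almost surely, the sequence $(2\log N_n)^{-1/2}\alpha_n$ is relatively compact for the supremum norm, and its set of limit points is $\mathcal K_{k_\infty}$. Moreover $(\log N_n)^{-1/2}\|\bar\alpha_n\|\to0$ a.s.
\end{theorem}

\begin{corollary}\label{c1}
Under \textup{(K)}, almost surely,
\[
\limsup_{n\to\infty}\Big(\frac{N}{\log N}\Big)^{1/2}\sup_x|F_n(x)-H_k(x)|=
\begin{cases}
\big(2\max_s\Delta_k(s,s)\big)^{1/2}>0,& k\text{ fixed},\\[3pt]
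\big(2/\pi-1/2\big)^{1/2},& k\to\infty .
\end{cases}
\]
\end{corollary}

In particular, under (K), a sequential Kolmogorov--Smirnov test based on $\|\alpha_n\|$ with a boundary of order $(\log\log n)^{1/2}$ rejects a true hypothesis with probability one.

The proof of Theorem \ref{t3} does not use Theorem \ref{t1}. We say that a statement holds \emph{with overwhelming probability} (w.o.p.) if, for every $A$, it holds with probability $1-O(n^{-A})$, where the constants in the statement may depend on $A$. Our estimates are uniform in their parameters, so polynomially many such statements may be combined. By (K), every power of $\log n$ is $N^{o(1)}$. We ignore the last term of each sum $\alpha_{n,r}$ when convenient, as it contributes $O(N^{-1/2})$. We need two representations which preserve the joint law at different times.

\medskip\noindent
\textbf{The Poisson model.} Let $n/2\le m\le n$. Take a Poisson process on $(0,\infty)$ with gaps $E_i/n$, and mark each point as \emph{old} with probability $m/n$, independently. The origin counts as old. With probability at least $c/n$, the interval $(0,1)$ contains $m$ old points and $n-m$ others. Given this event, these points have the law of $\{U_1,\dots,U_m\}$ and $\{U_{m+1},\dots,U_n\}$. So whatever holds w.o.p.\ in the model holds w.o.p.\ for the sample.

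In the model each $\alpha_{n,r}$ is a uniform empirical process. By \eqref{O}, w.o.p., for all $r,s,t$,
\begin{equation}\label{M}
|\alpha_{n,r}(t)-\alpha_{n,r}(s)|\le C\big((|t-s|\log n)^{1/2}+N^{-1/2}\log n\big).
\end{equation}

The $i$th non-overlapping spacing at time $m$ is a union of gaps at time $n$. Their indices form a \emph{block} $B_{i,m}$, of size $b_i$. In the model the $b_i$ are independent sums of $k_m$ geometric variables, with mean $k_mn/m$ and variance at most $Ck_m(n-m)/n$. By Bernstein's inequality, w.o.p., every sum of $i\le N_m$ consecutive block sizes differs from $ik_mn/m$ by at most
\begin{equation}\label{NB}
C\big((ik_m(1-m/n)\log n)^{1/2}+\log n\big).
\end{equation}

\medskip\noindent
\textbf{The exponential representation.} Let $\Sigma$ be an independent gamma variable with shape $n+1$, and put $\mu=\Sigma/n$ and $E_i=\Sigma(U_{i,n}-U_{i-1,n})$. The $E_i$ are independent standard exponentials. They are also independent of the vector $\mathcal R$ of ranks of $U_1,\dots,U_n$, which determines all the blocks.

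For $m\le n$, a star will mean that the scaling factor $m$ in $\xi_{i,m}$ is replaced by $\mu m$. With $E(B)=\sum_{i\in B}E_i$, we have
\begin{gather}
\alpha_m^*(s)=N_m^{-1/2}\sum_i\Big(\one\Big\{\frac mnE(B_{i,m})\le H_{k_m}^{-1}(s)\Big\}-s\Big),\notag\\
\alpha_{m,r}(s)=\alpha^*_{m,r}(\chi_\mu(s))+N_m^{1/2}(\chi_\mu(s)-s),\label{star}
\end{gather}
where $\chi_\mu$ is formed with $k_m$. W.o.p.\ $|\log\mu|\le C(n^{-1}\log n)^{1/2}$. By \eqref{chi}, \eqref{M} and \eqref{star}, w.o.p.,
\begin{equation}\label{unstar}
\|V_n-V_n^*\|=o(1),\qquad \max_{n/2\le m\le n}\|\alpha_m-\alpha_m^*\|\le(n+1)^{1/2}|\log\mu|+o(1).
\end{equation}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{l3}
Let $D$ be fixed and $L=L_n\to\infty$. For each $n$, let $Z_1,\dots,Z_R$ be a $D$-dependent sequence of centered vectors indexed by a finite set $\mathcal A$, with sum $S$. Suppose that $|Z_r(a)|\le e_n=o(L^{-1/2})$ and $\EE Z_r(a)^2\le v/R$, where $v=O(1)$.
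\begin{itemize}
\item[(a)] For all $x>0$, $\PP\big(|S(a)|>C((vx)^{1/2}+e_nx)\big)\le Ce^{-x}$.
\item[(b)] If $\Var S(a)\le\sigma^2+o(1)$, $\sigma'>\sigma$ and $y>0$, then $\PP\big(|S(a)|>\sigma'(2yL)^{1/2}\big)\le Ce^{-yL}$ for large $n$.
\item[(c)] Suppose that $\log|\mathcal A|=O(L)$, and let $G$ be a centered Gaussian vector whose covariances are uniformly within $o(1)$ of those of $S$. Then
\[
\max_aS(a)=\EE\max_aG(a)+o_P(L^{1/2}).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{l4}
If $Y$ has law $H_k$ and $\Var(Y-Y')\le\delta^3k$, then for all $y,y'$,
\[
\PP(\one\{Y\le y\}\ne\one\{Y'\le y'\})\le6\delta+|\PP(Y\le y)-\PP(Y'\le y')| .
\]
\end{lemma}

Fix $\eps\in(0,1/10)$, and put $\eta=N_n^{-\eps}$ and $\nu_n=n/k_n$. We first show that $\bar\alpha_n$ needs a relative change of $n$ or $k_n$ in order to move, and we find a shorter time scale on which $\alpha_n$ does not move.

\begin{lemma}\label{l5}
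Let $m\le n$, $n-m=O(\eta n)$ and $k_n-k_m=O(\eta k_n)$. The following hold w.o.p.
\begin{itemize}
\item[(a)] $\|\bar\alpha_m-\bar\alpha_n\|=o(1)$.
\item[(b)] $\EE(\alpha_m^*(s)\mid\mathcal R)=o(1)$, for each $s$.
\item[(c)] $\|\alpha_m-\alpha_n\|=o(1)$, provided that $1/k_n$, $(n-m)/k_n^2$ and $|\nu_n-\nu_m|$ are all $O(\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in the Poisson model and write $k=k_n$. By \eqref{M}, in (a) and (c) it suffices to treat one point $s<1$ of a regular grid with mesh of order $(\log n)^{-2}$.

(a) Let $Q_n$ be $1/k$ times the number of points of $(0,1)$ whose $k$th successor lies within distance $H_k^{-1}(s)/n$. By the Mecke formula, $\EE Q_n=ns/k$. On the conditioning event, $N_n^{1/2}\bar\alpha_n(s)=Q_n-\EE Q_n+O(1)$. Define $Q_m$ in the same way from the old points, with $m$ and $k_m$.

Cut $(0,1)$ into $N$ equal cells, and let $\zeta_i$ be the contribution of cell $i$ to $Q_n-Q_m$. Since $H_k^{-1}(s)\le k/(1-s)$, the $\zeta_i$ are $O(\log^2n)$-dependent. They have uniformly bounded exponential moments, because $|\zeta_i|$ is at most $C/k$ times the number of points in the cell. The Mecke formula also gives
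\[
\EE|\zeta_i|\le C\eta+C\,\PP(\one\{\xi_{0,m}\le s\}\ne\one\{\xi_{0,n}\le s\}).
\]
Both events on the right have probability $s$, and
\[
\Var\big(E(B_{1,m})-E(B_{1,n})\big)=\Var b_1+\EE|b_1-k|\le C\eta k .
\]
So $\EE|\zeta_i|\le C\eta^{1/3}$ by Lemma \ref{l4}. Truncate the $\zeta_i$ at $\log^2n$ and apply Bernstein's inequality on residue classes. W.o.p.,
\[
\Big|\sum_i(\zeta_i-\EE\zeta_i)\Big|\le(\log n)^C(N^{1/2}\eta^{1/6}+1)=o(N^{1/2}).
\]
Finally $N_m/N_n=1+O(\eta)$, and $\|\bar\alpha_m\|\le C(\log n)^{1/2}$ by \eqref{M}. This proves (a).

(b) The conditional mean is $N_m^{-1/2}\sum_i\psi(b_i)$, where $\psi(b)=H_b(\frac nmH_{k_m}^{-1}(s))-s$. In the model the $\psi(b_i)$ are independent, bounded and centered. Since $H_b(y)-H_{b+1}(y)=e^{-y}y^b/b!\le b^{-1/2}$, the function $\psi$ is $k_m^{-1/2}$-Lipschitz on $b\ge k_m$. Thus $\Var\psi(b_i)\le C\eta$, and Bernstein's inequality proves (b).

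(c) We have $ik_mn/m=ik\,\nu_n/\nu_m=ik+O(\eta k)$ for $i\le N_m$. By \eqref{NB} and the Lipschitz bound, w.o.p., for all $i\le N_m$,
\[
|b_1+\dots+b_i-ik|\le\eta^{1/3}k,\qquad|\psi(b_i)|\le\eta^{1/3}.
\]
Condition on such marks. The differences between the $i$th indicators of $\alpha_m(s)$ and $\alpha_n(s)$ are then $1$-dependent. By Lemma \ref{l4}, each is nonzero with probability at most $C\eta^{1/9}$. Their sum has conditional mean $o(N^{1/2})$, by the proof of (b). Since $N_m-N_n=O(1)$, Bernstein's inequality proves (c).
\end{proof}

Next we show that the blocks at two times are completely out of phase once $\nu$ has increased enough.

\begin{lemma}\label{l6}
Let $m<m'\le n$, with $m,n$ as in Lemma \ref{l5} and $\nu_{m'}-\nu_m\ge N^\eps$. Let $\theta_i$ be the fractional part of $r_i/k_{m'}$, where $r_i$ is the rank of $U_{ik_m,m}$ at time $m'$. The following hold w.o.p.
\begin{itemize}
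\item[(a)] $|B_{i,m}|=k_mn/m+O(1)+o(k_n^{1/2})$ for all $i<N_m$.
\item[(b)] $\sum_{i<N_m}e^{2\pi\ii p\theta_i}=o(N)$ for each fixed integer $p$ with $0<p<k_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $k_m>N^{\eps/2}$, use \eqref{NB}. Otherwise $N\ge cn^{1/2}$, and in the model $\PP(b_i\ge k_m+t)\le(C\eta(k_m+t))^t$. This is $O(n^{-A})$ for a large fixed $t$.

(b) Use the Poisson model for the pair $m,m'$, in which $(r_i)$ is a random walk. Put
\[
z=e^{2\pi\ii p/k_{m'}},\qquad \tau=m'/m-1,\qquad \delta=\nu_{m'}/\nu_m-1 .
\]
Then $cN^{\eps-1}\le\delta\le\tau=o(1)$, and
\[
\varphi:=\EE z^{r_1}=z^{k_m}(1+\tau(1-z))^{-k_m}.
\]
We claim that $|1-\varphi|\ge c\delta$. Since $|1+\tau(1-z)|^2=1+\tau(1+\tau)|1-z|^2$, we have $|\varphi|\le\exp(-c\tau/k_m)$. This proves the claim when $\tau/k_m$ is at least a small constant times $\delta$, and in particular when $k_\infty<\infty$. Otherwise the claim follows from the expansion $\varphi=\exp(2\pi\ii p\delta+O(\tau/k_m))$.

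The variables $z^{r_{i+1}}-\varphi z^{r_i}$ are bounded martingale differences with conditional variance $1-|\varphi|^2\le2|1-\varphi|$. Their sum is $(1-\varphi)\sum_iz^{r_i}+O(1)$. Bernstein's inequality for martingales \cite{Fr} gives, w.o.p.,
\[
|1-\varphi|\,\Big|\sum_iz^{r_i}\Big|\le C\big((N|1-\varphi|\log n)^{1/2}+\log n\big).
\]
Since $N|1-\varphi|\ge cN^\eps$, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Write $\Delta=\Delta_{k_\infty}$ and $\mathcal K=\mathcal K_{k_\infty}$.

\emph{Step 1: classes of times.} A \emph{box} is a nonempty set of the form
\[
\{n:\ n_0\le n<2n_0,\ k_0\le k_n<2k_0\},
\]
where $n_0$ and $k_0$ are powers of $2$. On a box $N_n\asymp N_0:=n_0/k_0$. There are $O(\log n_0)$ boxes for each $n_0$. So (K) shows that $N_0^{-\eps}$ is summable over all boxes.

Put $\eta_0=N_0^{-\eps}$. Split a box into \emph{coarse classes} according to the values of $[n/(\eta_0n_0)]$ and $[k_n/(\eta_0k_0)]$. Both are monotone in $n$, so there are $O(N_0^\eps)$ classes. Lemma \ref{l5}(a) applies within each of them.

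We also split the box into \emph{fine classes}, as follows.
\begin{itemize}
\item If $k_0<N_0^\eps$, use singletons.
\item If $N_0^\eps\le k_0\le N_0$, classify by the two monotone quantities $k_n$ and $[n/(\eta_0k_0)]$.
\item If $k_0>N_0$, so that $k_0^2>n_0$, classify by the coarse class and by $[\nu_n/\eta_0]$.
\end{itemize}
In each case there are $O(N_0^{1+2\eps})$ classes, and Lemma \ref{l5}(a) and (c) apply to any two distinct times of a class.

By the Borel--Cantelli lemma, almost surely $\bar\alpha_n$ varies by $o(1)$ over a coarse class and $V_n$ varies by $o(1)$ over a fine class. Choose one representative in each class.

\emph{Step 2: the overlapping process.} By \eqref{chi} and \eqref{star},
\[
\|\bar\alpha_n\|\le k^{-1}\sum_r\|\alpha_{n,r}^*\|+(n+1)^{1/2}|\log\mu| .
\]
Each $\alpha^*_{n,r}$ is a uniform empirical process, so $\EE\exp\|\alpha^*_{n,r}\|^2\le C$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Jensen's inequality and the gamma tail bound give $\PP(\|\bar\alpha_n\|>x)\le Ce^{-cx^2}$ for $x\le n^{1/2}$, with absolute constants. Take $x=C'(\eps\log N_0)^{1/2}$ with $C'$ large, and sum over the coarse representatives. As $\eps$ is arbitrary, $\|\bar\alpha_n\|=o((\log N)^{1/2})$ a.s.

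\emph{Step 3: upper bound and compactness.} Group the terms of $V_n^*$ in \eqref{V} into periods of length $k$. Apart from the last one, the groups are $1$-dependent. They are bounded by $2N^{-1/2}$. By \eqref{var}, Lemma \ref{l3}(b) applies to $\langle\lambda,V_n^*\rangle$ with $L=\log N$, $\sigma^2=\Delta(\lambda)$ and $y=1+3\eps$. Sum over the fine representatives, use \eqref{unstar} and Steps 1 and 2, and let $\eps\to0$. We get
\begin{equation}\label{upper}
\limsup_n\,(2\log N)^{-1/2}\langle\lambda,\alpha_n\rangle\le\Delta(\lambda)^{1/2}\quad\text{a.s.}
\end{equation}

In the same way, apply Lemma \ref{l3}(a) to $V^*_n(t)-V^*_n(s)$, with $v=4|t-s|$ and $x=3\log N$, for $s,t$ in a grid with mesh of order $(\log n)^{-2}$. With \eqref{M}, this shows that almost surely
\[
|V_n(t)-V_n(s)|\le C(|t-s|\log N)^{1/2}+o(1)\quad\text{uniformly in }s,t .
\]
So $(2\log N)^{-1/2}\alpha_n$ is a.s.\ relatively compact, and its limit set $\mathcal C$ is a compact subset of $C[0,1]$.

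\emph{Step 4: many separated times.} Since $\nu_n\to\infty$, there are infinitely many $p$ for which $\log\nu$ increases by at least $p^{-2}$ from $2^p$ to $2^{p+1}$. On such an interval the step at most doubles, so all the $N_m$ are of the same order. Cut the interval into about $\nu_{2^p}^{\,\eps}$ nearly equal parts, and let $[n',n]$ be the part over which $\log\nu$ increases most. Then
\[
n-n'=O(\eta n),\qquad k_n/k_{n'}\le n/n',\qquad \nu_n-\nu_{n'}\ge N^{1-\eps-o(1)} .
\]
Since $\nu_{m+1}-\nu_m\le1$, first passage times of $\nu$ provide a set $\mathcal M\subset[n',n]$ of $[N^{1-3\eps}]$ times such that $\nu_{m'}-\nu_m\ge N^\eps$ for all $m<m'$ in $\mathcal M$.

\emph{Step 5: lower bound.} Use the exponential representation at time $n$, and put $T_m=\langle\lambda,\alpha_m^*\rangle$ for $m\in\mathcal M$. We claim that, with probability tending to one and uniformly in $m,m'\in\mathcal M$,
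\begin{equation}\label{cov}
\Cov(T_m,T_{m'}\mid\mathcal R)=\bar\rho_{k_\infty}+\Delta(\lambda)\one\{m=m'\}+o(1).
\end{equation}

Suppose first that $k_\infty=\infty$. By Lemma \ref{l6}(a) and the bivariate central limit theorem, the terms attached to two blocks with $(\theta+o(1))k_n$ common elements have covariance $\rho_\infty(\theta)+o(1)$, uniformly. For $m<m'$, the block $B_{i+1,m}$ meets two blocks of time $m'$ in $(1-\theta_i+o(1))k_n$ and $(\theta_i+o(1))k_n$ elements. It may meet a third one, in $o(k_n)$ elements. Hence
\[
\Cov(T_m,T_{m'}\mid\mathcal R)=N_m^{-1}\sum_i\{\rho_{k_\infty}(\theta_i)+\rho_{k_\infty}(1-\theta_i)\}+o(1),
\]
and $\Var(T_m\mid\mathcal R)=\rho_{k_\infty}(1)+o(1)$. If $k_\infty<\infty$ the same formulas hold, since the blocks have bounded size and, for each $m$, all but $O(\eta n)$ of them have size $k_\infty$. Now \eqref{cov} follows from Lemma \ref{l6}(b), Weyl's criterion and Lemma \ref{l1}.

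Condition on $\mathcal R$. Let $Z_r(m)$ be the sum of the centered terms of $T_m$ whose block starts in $((r-1)k_n,rk_n]$. By Lemma \ref{l6}(a), these vectors satisfy the assumptions of Lemma \ref{l3} with $L=\log N$. Apply part (c) with
\[
G(m)=\bar\rho_{k_\infty}^{1/2}\,\mathcal N_0+\Delta(\lambda)^{1/2}\mathcal N_m ,
\]
where the $\mathcal N$'s are independent standard normal variables. The conditional means are $o(1)$ by Lemma \ref{l5}(b). Removing the stars costs $O_P(1)$ by \eqref{unstar}. Therefore
\[
(2\log N)^{-1/2}\max_{m\in\mathcal M}\langle\lambda,\alpha_m\rangle\to\big((1-3\eps)\Delta(\lambda)\big)^{1/2}
\]
in probability, along the values of $n$ found in Step 4. The convergence is almost sure along a subsequence. Letting $\eps\to0$, we see that equality holds in \eqref{upper}.

\emph{Step 6: the limit set.} We finish with an argument in the spirit of \cite{Ku}. Almost surely, $\mathcal C$ and $\mathcal K$ have the same support function at every $\lambda$ with rational atoms and weights. By compactness this extends to all finite signed measures. So $\mathcal K$ is the closed convex hull of $\mathcal C$. By Milman's theorem, $\mathcal C$ contains the extreme points of $\mathcal K$, which are the points with equality in its defining inequality.

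These points are dense in $\mathcal K$. Indeed, any $f\in\mathcal K$ can be made extreme by a bounded change of its $q$th coefficient, and $\|\ell_{k_\infty,q}\|\to0$ as $q\to\infty$ by Bessel's inequality and equicontinuity. Hence $\mathcal C=\mathcal K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
We have $\max_{f\in\mathcal K_k}\|f\|^2=\max_s\Delta_k(s,s)$. It remains to compute this maximum for $k=\infty$. Put $y=H_\infty^{-1}(s)^2$. The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density. So Lemma \ref{l1} gives
\[
\Delta_\infty(s,s)=\frac1{2\pi}\int_0^1\frac{2\theta-1}{(1-\theta^2)^{1/2}}\,e^{-y/(1+\theta)}\,d\theta .
\]
As $e^{-y/(1+\theta)}$ increases with $\theta$, the derivative of this expression in $y$ is at most
\[
-\frac{e^{-2y/3}}{2\pi}\int_0^1\frac{2\theta-1}{(1+\theta)(1-\theta^2)^{1/2}}\,d\theta=-\frac{\pi-3}{2\pi}\,e^{-2y/3}<0 .
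\]
The maximum is therefore attained at $y=0$, where the value is $1/\pi-1/4$.
\end{proof}

\section{The oscillation moduli}

For the empirical process of independent observations, the modulus at bandwidth $d_n$ is a.s.\ equivalent to $(2d_n\log d_n^{-1})^{1/2}$ under Stute's conditions \cite{St}. For spacings the answer is different, and for $k\ge3$ it has two regimes.

\begin{theorem}\label{t4}
Let $k\ge2$ be fixed. Suppose that $d_n\downarrow0$, that $nd_n$ is nondecreasing, that $nd_n/\log n\to\infty$, and that $\log d_n^{-1}/\log n\to\gamma\in[0,1]$. Then, almost surely,
\[
\limsup_{n\to\infty}\frac{\kappa(d_n,\alpha_n)}{(2d_n\log n)^{1/2}}=\Theta_k(\gamma):=
\begin{cases}
(\gamma/k)^{1/2}+(1-1/k)^{1/2},&\gamma\le1/(k-1),\\[3pt]
(1+\gamma)^{1/2},&\gamma\ge1/(k-1).
\end{cases}
\]
\end{theorem}

\begin{remark}
With Stute's norming the upper limit is $\Theta_k(\gamma)/\gamma^{1/2}>1$, and it is infinite when $\gamma=0$. So, for fixed $k\ge2$, the almost sure value $1$ in \cite[Theorem 6]{Lo1} does not carry over from the exponential representation to the sample itself. Statements in probability are not affected. The constant $\Theta_k$ is the one that gives the maximum of Derrida's two-level random energy model \cite{Der}. The first level is the location of the increment, and the second is the sample size.
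\end{remark}

Write $d=d_n$ and $u_n=(2d\log n)^{1/2}$, and put $f(I)=f(t)-f(s)$ for $I=(s,t]$. We begin with three observations.

First, \eqref{M} gives $\kappa(\delta d,\alpha_{n,r})\le(C\delta^{1/2}+o(1))u_n$ w.o.p. So changing $d$ by a factor $1+o(1)$ costs $o(u_n)$. Also, at the cost of an arbitrarily small multiple of $u_n$, a modulus may be computed on a deterministic family of $O(1/d)=n^{\gamma+o(1)}$ intervals.

Second, $\chi_\mu'(s)=\mu^k\exp\{-(\mu-1)H_k^{-1}(s)\}$, so the $L^4$ norm of $\chi'_\mu-1$ is $O(|\mu-1|)$ as $\mu\to1$. By H\"older's inequality, w.o.p., for all $I$ with $|I|\le2d$,
\[
\big||\chi_\mu(I)|-|I|\big|\le C(n^{-1}\log n)^{1/2}d^{3/4}.
\]
This bound is $o(N^{-1/2}u_n)$ and $o(d)$. By \eqref{star}, adding or removing stars changes the moduli below by $o(u_n)$.

Third, with $\xi_i$ as in \eqref{var} and $0<h<k$,
\begin{equation}\label{indep}
\sup_{|I|\le d}\PP(\xi_0\in I,\ \xi_h\in I)=o(d).
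\end{equation}
To see this, fix $\delta>0$ and let $J=H_k^{-1}(I)$. If $|J|\le\delta$, the probability is at most $\delta|I|$. Otherwise $x=\inf J$ tends to infinity as $d\to0$, and $|I|\ge c_\delta x^{k-1}e^{-x}$. The smaller of the two sums of exponentials is $Y+\min(A,A')$, where $Y,A,A'$ are independent gamma variables with shapes $k-h,h,h$. Since $\EE e^{\min(A,A')}<\infty$, it exceeds $x$ with probability at most $Cx^{k-2}e^{-x}=o(|I|)$.

\begin{proof}[Proof of the upper bound in Theorem \ref{t4}]
Let $0\le a\le1$. By \eqref{indep}, uniformly for $|I|\le d$,
\[
\Var\,(V_n^*+a\bar\alpha_n^*)(I)=\Big(1-\frac1k+\frac{a^2}k\Big)|I|+o(d),\qquad
\Var\bar\alpha_n^*(I)=\frac{|I|}k+o(d).
\]
After division by $d^{1/2}$, Lemma \ref{l3}(b) applies with $L=\log n$, because $nd/\log n\to\infty$. Taking $y$ slightly larger than $1+\gamma$ and summing over all $n$, we get
\begin{equation}\label{os1}
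\limsup_n\frac{\kappa(d,V_n+a\bar\alpha_n)}{u_n}\le(1+\gamma)^{1/2}\Big(1-\frac1k+\frac{a^2}k\Big)^{1/2}\quad\text{a.s.}
\end{equation}
Taking $y$ slightly larger than $\gamma$, we get
\begin{equation}\label{os2}
\limsup_n\frac{\kappa(d,\bar\alpha_n)}{u_n}\le(\gamma/k)^{1/2}\quad\text{a.s.}
\end{equation}
along the subsequence $n_p=[\exp(p^{1/3})]$.

To extend \eqref{os2} to all times, let $n_{p-1}<m\le n=n_p$. Then $n/m-1=O((\log n)^{-2})$ and $d_m\sim d$. Let $|I|\le d_m$, $I'=\chi_{n/m}(I)$ and $J=H_k^{-1}(I)/m=H_k^{-1}(I')/n$. In the Poisson model, call an overlapping $k$-spacing \emph{common} if it is one at both times $m$ and $n$. A given spacing of time $m$ is common and has its length in $J$ with probability
\[
P=\int_I\exp\{-(n/m-1)H_k^{-1}(s)\}\,ds .
\]
We have $|I'|=(n/m)^kP$. So for a spacing of time $n$, other than the first, the corresponding probability is $(m/n)^{k+1}|I'|=(m/n)P$.

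Since $\int_IH_k^{-1}\le Cd\log n$, both $|I|-P$ and $|I'|-(m/n)P$ are $o(d)$. At each of the two times, the number of spacings that have their length in $J$ and are not common is a sum of $k$-dependent indicators. By Bernstein's inequality these two numbers are, w.o.p., within $o(n^{1/2}u_n)$ of $m|I|-mP$ and $n|I'|-mP$. On the conditioning event the common spacings cancel, up to $O(1)$ of them, so
\[
N_m^{1/2}\bar\alpha_m(I)-N_n^{1/2}\bar\alpha_n(I')=o(n^{1/2}u_n).
\]
As $|I'|\le(1+o(1))d$, \eqref{os2} holds along all $n$.

Now write $\alpha_n=(V_n+a\bar\alpha_n)+(1-a)\bar\alpha_n$, with $a=\min\{1,(\gamma(k-1))^{1/2}\}$. The bound given by \eqref{os1} and \eqref{os2} is then $\Theta_k(\gamma)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t4}]
Let $\eps$ and $\eta$ be as in Section 3. Choose a set $\mathcal M\subset[n-\eta n,n]$ of $[N^{1-3\eps}]$ times at mutual distances at least $kN^\eps$. Choose $[1/(2d)]$ disjoint intervals $I_a\subset[1/4,3/4]$ of length $d$. Put $J_a=H_k^{-1}(I_a)$ and $I_{a,m}=H_k(\frac mnJ_a)$. Then $|J_a|=O(d)$ and $|I_{a,m}|\sim d\sim d_m$. In the exponential representation at time $n$, let
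\[
T(a,m)=d^{-1/2}\alpha_m^*(I_{a,m})=(dN_m)^{-1/2}\sum_i\big(\one\{E(B_{i,m})\in J_a\}-|I_{a,m}|\big).
\]

Given $\mathcal R$, the $i$th summand has a mean which is $O(d)$ and depends only on $b_i$. In the Poisson model these means are independent and centered. By Hoeffding's inequality, $\EE(T(a,m)\mid\mathcal R)=O((d\log n)^{1/2})$ w.o.p.

For distinct blocks $B,B'$, the pair $(E(B),E(B'))$ has a density bounded by $1$. So two indicators have covariance $O(d^2)$ unless they have the same block and the same $a$. By Lemma \ref{l6}, two different times of $\mathcal M$ share a fraction $1/k+o(1)$ of their blocks. Also, at each time all but $O(\eta n)$ blocks have size $k$. Hence the conditional covariances of $T$ are, w.o.p., uniformly within $o(1)$ of those of
\[
G(a,m)=k^{-1/2}\mathcal N_a+(1-1/k)^{1/2}\mathcal N_{a,m},
\]
where the $\mathcal N$'s are independent standard normal variables. As in Step 5 above, Lemma \ref{l3}(c) gives $\max T=\EE\max G+o_P((\log n)^{1/2})$.

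Let $x=0$ or $0<x<\gamma^{1/2}$. With probability tending to one, $n^{\gamma-x^2+o(1)}$ indices $a$ satisfy $\mathcal N_a\ge x(2\log n)^{1/2}$. Maximize $\mathcal N_{a,m}$ over these $a$ and over $m\in\mathcal M$. Since $\Var\max G\le1$, we obtain
\[
\liminf_n\frac{\EE\max G}{(2\log n)^{1/2}}\ge\frac{x}{k^{1/2}}+\Big(1-\frac1k\Big)^{1/2}(1-3\eps+\gamma-x^2)^{1/2}.
\]
Passing to a subsequence, the right-hand side is an almost sure lower bound for the upper limit in the theorem. It tends to $\Theta_k(\gamma)$ as $\eps\to0$ and $x^2\to\min\{\gamma,(1+\gamma)/k\}$.
\end{proof}

\section*{Appendix. Proofs of Lemmas \ref{l3} and \ref{l4}}

\begin{proof}[Proof of Lemma \ref{l3}]
For (a), apply Bernstein's inequality to each residue class modulo $D+1$.

For (b) and (c), fix a large $\ell$. Remove the last $D$ terms from each complete group of $\ell$ consecutive terms, and let $S''$ be the sum of the removed terms. It satisfies (a) with $Cv/\ell$ in place of $v$. The rest is a sum $S'=\sum_jX_j$ of independent vectors, with $|X_j(a)|\le\ell e_n$ and $\sum_j\max_a\EE X_j(a)^2=O(1)$. The covariances of $S'$ are within $C\ell^{-1/2}$ of those of $S$. Bernstein's inequality gives
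\[
\PP\big(|S'(a)|>(2x\Var S'(a))^{1/2}+\ell e_nx\big)\le2e^{-x}.
\]
Taking $x=yL$ and $\ell$ large proves (b).

For (c) we use Lindeberg's method with a smoothed maximum, as in \cite{Ch1} and \cite{CCK}. By (a),
\[
\EE\max_a|S''(a)|\le C(L/\ell)^{1/2}+o(L^{1/2}).
\]
Fix a large $K$, and put $\beta=KL^{1/2}$ and $F(x)=\beta^{-1}\log\sum_ae^{\beta x_a}$. Then $0\le F(x)-\max_ax_a\le CL^{1/2}/K$.

Let $\langle\cdot\rangle_x$ denote the average over $a$ with weights proportional to $e^{\beta x_a}$. Then $F(x+y)-F(x)=\beta^{-1}\log\langle e^{\beta y}\rangle_x$. This differs from its second order Taylor polynomial in $y$ by at most
\[
C\beta^2\langle|y|^3e^{\beta|y|}\rangle_x\langle e^{\beta|y|}\rangle_x\le C\beta^2\langle|y|^3e^{2\beta|y|}\rangle_x .
\]
Replace the $X_j$, one at a time, by independent centered Gaussian vectors with the same covariances. At each step the weights are independent of the vector being replaced, and $\beta\ell e_n\to0$. So $\EE F$ changes in total by $O(\beta^2e_n)=o(L^{1/2})$.

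If $\beta\|y\|\le1$, then $|F(x+y)-F(x)|\le2\langle|y|\rangle_x$. The Efron--Stein inequality therefore gives
\[
\Var F(S')\le\sum_j\EE\big(F(S')-F(S'-X_j)\big)^2=O(1).
\]

Finally, if the covariances of two centered Gaussian vectors indexed by $\mathcal A$ differ by at most $\delta$, their expected maxima differ by at most $2(\delta\log|\mathcal A|)^{1/2}$; see \cite{Ch2}. Combining these estimates,
\[
\limsup_nL^{-1/2}\,\EE\Big|\max_aS(a)-\EE\max_aG(a)\Big|\le C(K^{-1}+\ell^{-1/4}).
\]
Let $K,\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
Let $y''=y+\EE(Y'-Y)$. The density of $Y$ is at most $k^{-1/2}$. With Chebyshev's inequality, this shows that the symmetric difference of $\{Y\le y\}$ and $\{Y'\le y''\}$ has probability at most $3\delta$. The events $\{Y'\le y''\}$ and $\{Y'\le y'\}$ are nested. So their symmetric difference has probability at most $3\delta+|\PP(Y\le y)-\PP(Y'\le y')|$.
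\end{proof}

\end{document}
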